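# A Short Convergence Proof for Probabilistic Concept Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsetlin Machines learn propositional formulas with teams of finite automata. For a simplified variant, Probabilistic Concept Learning (PCL), Belaid et al. state that a single clause converges to any target conjunction when its inclusion probability satisfies $1/2<p<1$. Their argument rests on twelve sample counts, an auxiliary inequality and six estimates. We replace all of these by one identity. If every label were negative, each automaton would perform a fair random walk. A positive label raises the probability of a step towards inclusion by $2p-1$ for a true literal and lowers it by $p$ for a false one, and the hypothesis says exactly that $0<2p-1<p$. We also supply the passage from a biased walk to convergence, and make explicit the role that memory size must play in the statement.

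## 1 Introduction

Concept learning is the task of recovering a Boolean function from labelled examples, and conjunctions are among its oldest test cases [7]. The Tsetlin Machine (TM) [2] approaches the task by letting a Tsetlin automaton (TA) [6] decide whether each literal belongs in a clause. Its convergence was analysed first for one input bit [9], then for two [3, 4], and recently for $k$ bits [8]. These analyses must handle the interaction between the automata of a clause.

Belaid, Sharma, Jiao, Granmo, Andersen and Yazidi [1] introduced PCL, whose update rule has no such interaction. Their Theorem 1 says that one PCL clause converges almost surely to the target conjunction if $1/2<p<1$. They divide the literals into three types and the samples into four classes, and count the twelve combinations. They then bound two transition probabilities for each type. This shows that every automaton is biased towards its correct action, and convergence is inferred without further argument. We know of no other proof.

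This paper obtains the bias in a few lines, with no counting, by comparing PCL with a fair walk (Lemma 1). The literal-by-literal strategy and the resulting inequalities are due to [1]; our contribution is their derivation. The step from bias to convergence is classical. In particular, the stationary distribution we use goes back to Tsetlin [6], and a version of the calculation appears in [9, Lemma 1].

One point in the statement needs care. The automata of [1] have $2N$ states, but the definition of convergence there does not mention $N$. If it is read as saying that the clause eventually stays correct forever at a fixed finite $N$, the theorem is false (Proposition 1). We prove that conclusion for unbounded memory. For finite memory we prove convergence in the sense $N\to\infty$ used in [9], together with an almost sure statement for every fixed $N$. All three results hold for every number of features, every target and every $p\in(1/2,1)$.

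## 2 Tsetlin Automata

**Structure.** An input $x\in\{0,1\}^n$ gives a value $0$ or $1$ to each of the $2n$ literals $x_1,\dots,x_n,\neg x_1,\dots,\neg x_n$. A clause is a conjunction of literals, which we identify with its set of literals. Each literal has its own TA, with states $\{1-N,\dots,N\}$. These are the states $1,\dots,2N$ of [1], shifted by $N$. The TA takes the action *Include* in positive states and *Exclude* in the others. We also allow $N=\infty$, meaning that the state space is $\mathbb Z$.

**Learning.** A reward for Include or a penalty for Exclude is a step *up* by one. The other two kinds of feedback are a step *down* by one. A step that would leave the state space leaves the state unchanged.

## 3 Probabilistic Concept Learning

Fix a target conjunction $C_T$. As in [1], it does not contain both a literal and its negation, so some input satisfies it. Samples $x$ are drawn independently and uniformly from $\{0,1\}^n$ and labelled $y=C_T(x)$. This is the model of the proof in [1], which uses relative frequencies among all $2^n$ inputs as probabilities. The initial states are arbitrary, and may be random if they are independent of the training.

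On each sample, every TA takes one step, using its own fresh randomness. In the feedback rules of PCL [1, Tables 3 and 4], the probability of rewarding Include always equals that of penalising Exclude. The probability of an up-step therefore does not depend on the state, and Table 1 describes the whole algorithm.

| | $l=1$ | $l=0$ |
|---|:---:|:---:|
| Negative sample ($y=0$) | $1-p$ | $p$ |
| Positive sample ($y=1$) | $p$ | $0$ |

*Table 1: Probability that the TA of literal $l$ steps up. Otherwise it steps down.*

The steps of each TA are thus independent and identically distributed. We write $q_l$ for the probability that the TA of $l$ steps up, averaged over the sample.

## 4 PCL Convergence Proof

Let $C(t)$ be the set of literals included after $t$ samples. The *correct* action for $l$ is Include if $l\in C_T$, and Exclude otherwise.

**Definition 1 (Convergence).** PCL *converges* to $C_T$ if all three of the following hold.

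* **(a) Unbounded memory.** For $N=\infty$, almost surely $C(t)=C_T$ for all sufficiently large $t$.
* **(b) Large finite memory.** $\displaystyle\lim_{N\to\infty}\limsup_{t\to\infty}P\big(C(t)\ne C_T\big)=0$.
* **(c) Any fixed memory.** For each finite $N$, almost surely, for all sufficiently large $t$, the literals that belong to more than half of $C(1),\dots,C(t)$ are exactly those of $C_T$.

We use two textbook facts [5, §§1.8–1.10]. The first is the strong law of large numbers: averages of bounded i.i.d. variables converge almost surely to their mean. The second concerns a finite, irreducible, aperiodic Markov chain with stationary distribution $\pi$. From any start, the probability of being in a set $W$ at time $t$ tends to $\pi(W)$, and the fraction of time spent in $W$ tends to $\pi(W)$ almost surely.

**Lemma 1.** *Let $1/2<p<1$. Then $q_l>1/2$ if $l\in C_T$, and $q_l<1/2$ if $l\notin C_T$.*

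*Proof.* The value of $l$ is a fair bit. If the first row of Table 1 applied to every sample, an up-step would therefore have probability $\frac12(1-p)+\frac12p=\frac12$. Switching to the second row on positive samples adds $2p-1$ when $l=1$ and subtracts $p$ when $l=0$. Hence

$$
q_l-\tfrac12=(2p-1)\,P(y=1,\ l=1)\;-\;p\,P(y=1,\ l=0). \tag{1}
$$

The two probabilities in (1) are not both zero, since a positive sample exists.

If $l\in C_T$, the second probability is zero. Since $2p-1>0$, the right side is positive.

If $l\notin C_T$, flipping the input bit of $l$ so that $l$ goes from $1$ to $0$ falsifies no literal of $C_T$, and so keeps a positive sample positive. The flip is injective, so the second probability is at least the first. Since $2p-1<p$, the right side is negative. ∎

**Theorem 1.** *If $1/2<p<1$, then PCL with one clause converges to $C_T$.*

*Proof.* Fix a literal $l$, and let $s$ be the probability that its TA steps in the direction of the correct action. Lemma 1 gives $s>1/2$. Also $s<1$, because both directions are possible when $l=1$.

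Let $N=\infty$. By the strong law, the net displacement in the correct direction, divided by $t$, tends almost surely to $2s-1>0$. So the action is correct from some time on. There are only $2n$ literals, and (a) follows.

Let $N$ be finite. The state of the TA is an irreducible Markov chain, and it is aperiodic because the end states have loops. Number the states $i=0,\dots,2N-1$ starting from the correct end, and put $r_l=(1-s)/s<1$. The distribution $\pi_i\propto r_l^{\,i}$ satisfies $(1-s)\pi_i=s\pi_{i+1}$, so it is stationary. The wrong half $W=\{N,\dots,2N-1\}$ has $r_l^N$ times the mass of the correct half. Thus $\pi(W)<1/2$, which gives (c). Also $\pi(W)\le r_l^N$, so a union bound gives

$$
\limsup_{t\to\infty}P\big(C(t)\neq C_T\big)\le\sum_l r_l^N .
$$

The $2n$ numbers $r_l<1$ do not depend on $N$, and (b) follows. ∎

**Example 1.** If $C_T$ has $m$ literals, then $P(y=1)=2^{-m}$, and (1) gives the three cases of [1] at once:

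$$
q_l-\tfrac12=2^{-m}\times
\begin{cases}
2p-1 & \text{if } l\in C_T,\\
-p & \text{if } \neg l\in C_T,\\
-(1-p)/2 & \text{otherwise.}
\end{cases}
$$

The bias of a target literal vanishes at $p=1/2$, and that of an irrelevant literal vanishes at $p=1$. This accounts for both ends of the interval.

## 5 Scope of the Theorem

This section is not needed for the proof. It settles two other possible readings of convergence at fixed memory: the clause does reach the target, but it does not remain there.

**Proposition 1.** *Let $N$ be finite and $0<p<1$. Almost surely, $C(t)=C_T$ for infinitely many $t$, and $C(t)\ne C_T$ for infinitely many $t$.*

*Proof.* From any state, $N$ consecutive steps in one direction leave a TA in the corresponding half of its state space. Divide time into blocks of $N$ samples.

On a positive sample, each TA steps in its correct direction with probability at least $\min(p,1-p)$, independently of the others. So with a fixed positive probability, all steps of all TAs in a block are in the correct direction. Such a block ends with $C(t)=C_T$.

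For any one literal $l$ we have $0<q_l<1$. So with a fixed positive probability, all steps of its TA in a block are in the wrong direction. Such a block ends with $C(t)\neq C_T$.

The steps in different blocks are independent, so both kinds of block almost surely occur infinitely often. ∎

Condition (a) therefore cannot hold for any finite $N$. Merely reaching the target, on the other hand, does not even require $p>1/2$.

**Remark (training in epochs).** The experiments in [1] train in epochs over all $2^n$ inputs. Conclusion (a) also holds when each epoch presents every input once, in an order chosen before the epoch starts. For $N=\infty$, the displacement of a TA in the correct direction over one epoch is a sum of $2^n$ independent steps. Its law does not depend on the order or on the past, and its mean is $2^n(2s-1)>0$. The strong law applies to these displacements, and within an epoch the state moves by at most $2^n$.

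## 6 Conclusion

The convergence of PCL comes down to identity (1). The feedback rule for negative samples defines a fair walk, and positive samples perturb it by a gain of $2p-1$ or a loss of $p$. A target literal meets only the gain. Every other literal meets the larger loss at least as often as the gain. The rest is the standard behaviour of a biased random walk.
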